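\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Deterministic steepest descent must go uphill\\ to attain the silver rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that monotonicity costs steepest descent a polynomial factor on smooth convex functions. We consider deterministic methods that take nonnegative steps along the negative gradient and may inspect the objective on the whole search ray before each step. For large $N$ and dimension greater than $N$, every monotone method of this kind has worst-case error $\Omega(N^{-5/4}/\log^2N)$ after $N$ iterations. The nonmonotone silver step sizes are known to give $O(N^{-1.2715})$. Our bound persists when the sum of all increases of the objective is a bounded multiple of the initial gap, which covers the Zhang--Hager test with weights bounded away from one. For methods that are only required to stay in the initial level set, we obtain the weaker bound $\Omega(N^{-15/11}/\log^2N)$.
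\end{abstract}

\section{Introduction}\label{sec1}
We study the problem
\begin{equation}\label{e1}
\min_{x\in\R^n} f(x)
\end{equation}
in large dimension. The objective belongs to the class $\mathcal F_n(L,R)$ of convex functions that have an $L$-Lipschitz gradient, minimum value $0$, and a minimizer within distance $R$ of the starting point $x_0=0$. We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $a_+=\max\{a,0\}$.

A trust region method minimizes the model $f_k+g_k^Td+\frac12d^TB_kd$ over a ball, and shrinks the ball until $f(x_k+d)$ is sufficiently far below a reference value $C_k$. If $B_k$ is a multiple of the identity, then, just as in a line search along the gradient,
\begin{equation}\label{e2}
x_{k+1}=x_k-\alpha_kg_k,\qquad \alpha_k\ge0.
\end{equation}
The classical choice $C_k=f_k$ makes the method monotone. Grippo et al.\ \cite{gll} replaced it by
\begin{equation}\label{e3}
C_k=f^{\max}_k:=\max_{0\le j\le\min\{k,\bar N\}}f_{k-j}
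\end{equation}
with a fixed memory $\bar N\ge1$. Zhang and Hager \cite{zh} used an average, which can be written as
\begin{equation}\label{e4}
C_0=f_0,\qquad C_{k+1}=\eta_kC_k+(1-\eta_k)f_{k+1},
\end{equation}
and Ahookhosh and Amini \cite{aa} used
\begin{equation}\label{e5}
C_k=\eta_kf_k^{\max}+(1-\eta_k)f_k.
\end{equation}

Kamandi and Amini \cite{ka} combined radius dependent update factors with a variant of \eqref{e3} that prevents sudden increases of $f$. Their design rests on two numerical observations: forbidding increases can slow a method down, and very large increases can be harmful. This raises a basic question. If the radii are chosen as well as possible, does a method need to go uphill at all, and if so, by how much?

Existing theory does not settle this. The general complexity bounds for nonmonotone methods have the same order as the monotone ones \cite{cst}. Jarre \cite{jarre} proved a lower bound for descent paths, but on one nonconvex function. Exact line search is known not to accelerate \cite{kgt}, but it is only one monotone rule.

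On the other hand, long steps taken without any test can help \cite{grimmer}. Let $\varrho=1+\sqrt2$, and let $2^{j(k)}$ be the largest power of two dividing $k+1$. Altschuler and Parrilo \cite{ap} proved that the \emph{silver} steps $\alpha_k=(1+\varrho^{j(k)-1})/L$ give
\begin{equation}\label{e6}
f_N\le LR^2N^{-\log_2\varrho},\qquad \log_2\varrho=1.27155\ldots,
\end{equation}
on $\mathcal F_n(L,R)$ whenever $N+1$ is a power of two. This exponent is optimal for predetermined steps \cite{jh}; see also \cite{yl}. Those lower bounds do not extend to adaptive rules, which can reach the exponent $51/40$ \cite{adaptive}. Moreover, if the Hessian is also Lipschitz continuous, a monotone rule reaches the exponent $4/3$ up to logarithms \cite{lzz}. So it is conceivable that a good monotone line search matches \eqref{e6}.

We show that no deterministic one does. Suppose that a deterministic method \eqref{e2} sees $f$ on the whole ray before choosing $\alpha_k$, and that its \emph{total ascent} $\sum_{k<N}(f_{k+1}-f_k)_+$ is always at most $\nu f_0$, where $0\le\nu\le N$. For large $N$ and $n>N$, we prove that its worst-case error is at least
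\[
\frac{LR^2}{225\,(1+\nu)^{1/4}N^{5/4}\log^2N}.
\]
Thus the silver rate requires a total ascent that exceeds the initial gap by a power of $N$. Monotone methods cannot attain it. Neither can methods based on \eqref{e4} or \eqref{e5} with weights bounded away from one. To our knowledge, this is the first separation between the worst-case exponents of monotone and unrestricted steepest descent on this class. For \eqref{e3} and its variant in \cite{ka}, we prove only the exponent $15/11$, which does not separate them from \eqref{e6}.

The proof is a resisting oracle argument in the sense of \cite{ny}. One part of the objective makes long steps go uphill. The other part blows up if too much distance is covered by too few of the remaining steps. The idea of passing the overshoot of a step on to a new coordinate comes from the lower bounds for predetermined steps; see \cite{jh,yl} and the references there. Our averaging over scales is analogous to the logarithmic potential argument for quadratics. The exponent $5/4$ arises as $2p/(1+p)$ with $p=5/3$, an expression that also occurs for anytime schedules \cite{zldc}. The main new device is a martingale that changes the objective after a step has been chosen, while keeping its values on every ray inspected so far.

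Section \ref{sec2} constructs the test function and Section \ref{sec3} proves the lower bound. Section \ref{sec4} applies it to the known acceptance rules, and Section \ref{sec5} concludes.

\section{The new test function}\label{sec2}
Let $N\le D$ and $\sqrt D\le M\le D/16$, where $D$ is larger than a suitable absolute constant. Two absolute constants $\epsilon\in(0,1/4]$ and $q\in(1,2]$ will be fixed in Lemma \ref{lem5}. Put
\begin{equation}\label{e7}
\mu=\frac1M,\qquad \Lambda=\frac{14\log D}{\epsilon^2},\qquad
\mathcal G=\Big\{\lambda=\frac{\epsilon}{8}q^{-j}:\ j=0,1,\ldots,\ \ \lambda\ge\frac{8\Lambda^2\mu}{\epsilon^2}\Big\}.
\end{equation}
We work in a Hilbert space with points $x=(y,z)$ and pass to $\R^n$ in Lemma \ref{lem2}. At iteration $k$ the objective is $S\circ F^k$, where
\[
F^k(x)=P(y)+T^k(z),\qquad S(a)=\int_0^a\min\{s_+,1\}\,ds.
\]

The first part never changes. Its variable $y$ lies in $L^2([0,2D])$ with the uniform probability measure, and
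\[
P(y)=\frac1{2D}\int_0^{2D}\rho(y(\xi)-\xi)\,d\xi,\qquad \rho(d)=\tfrac12-d+\tfrac12d_+^2\ge0 .
\]

The second part is a direct sum of \emph{amplifiers}, one for each pair $(\lambda,i)\in\mathcal G\times\{0,\ldots,N-1\}$. An amplifier is a function $z\mapsto\E\,h_\omega(z(\omega))$ on $L^2(\Omega;\R^{N+1})$. Here $\Omega$ is a probability space carrying independent uniform variables, new ones being used at each iteration. We call $\omega\in\Omega$ a \emph{sample}. Probability is only a way to describe the amplifier: the functions $F^k$ and the steps $\alpha_k$ are not random.

Fix $(\lambda,i)$ and set
\begin{gather*}
v_0=D^{-3},\qquad \kappa_0=\frac1{8D},\qquad \kappa_l=\frac\lambda\epsilon\quad(l\ge1),\\
\sigma(s)=-v_0s+\frac\mu2\operatorname{dist}(s,[0,v_0D])^2,\qquad Q_{\kappa,b}(s)=\frac\kappa2(s-b)_+^2 .
\end{gather*}
Each sample has a \emph{generation} $\ell\ge0$ and a function
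\begin{equation}\label{e8}
h(z)=\sigma(z_0)+\frac\mu2\sum_{l=1}^Nz_l^2+\sum_{l=1}^{\ell}\psi_l(z_{l-1}-z_l-o_l)+W(z_\ell),
\end{equation}
where $\psi_l(0)=0$ and $\psi_l'(s)=\min\{\kappa_{l-1}s_+,v_l\}$. The offsets $o_l$ and the speeds $v_l$ depend on the sample.

A sample is either \emph{live} or \emph{frozen}. The function of a frozen sample is never changed again, although its coordinates keep moving. A live sample has $W=Q_{\kappa_\ell,b}$, where $b$ is the current value of $z_\ell$. If $\ell\ge1$, it also carries a positive \emph{label}, which is its remaining lifetime.

Suppose that step $k$ takes the coordinate $z_\ell$ of a live sample from $b$ to $b'$. Unless the sample is frozen outright, it makes one of two moves, each of which proposes a new term $U$.
\begin{description}
\item[Advance.] Put $U=Q_{\kappa_\ell,b'}(z_\ell)$, and reduce the label, if there is one, by $\alpha_k$.
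\item[Branch.] Let $w(\tau)=(2+\epsilon)\min\{\tau,\Lambda/\lambda\}+1/\kappa_\ell$. Draw a new label $\tau>0$ with density $Z^{-1}w(\tau)^2\,2\lambda e^{-2\lambda\tau}$, where $Z$ is the normalizing constant. Put
\[
v_{\ell+1}=\frac{b'-b}{w(\tau)},\qquad o_{\ell+1}=b,\qquad
U=\psi_{\ell+1}(z_\ell-z_{\ell+1}-b)+Q_{\kappa_{\ell+1},0}(z_{\ell+1}).
\]
\end{description}
In both cases, let $U_0(z_\ell)$ be the restriction of $U$ to $z_{\ell+1}=0$. The move ends with an independent coin toss:
\begin{equation}\label{e9}
W\ \text{ is replaced by }\
\begin{cases}
U&\text{with probability }1-4\kappa_\ell,\\
U_0+(W-U_0)/(4\kappa_\ell)&\text{with probability }4\kappa_\ell.
\end{cases}
\end{equation}
In the first case the sample stays live, and a branch raises its generation by one. In the second case it is frozen. The whole construction is as follows.

\medskip
\noindent\rule{\textwidth}{.2pt}\\
\textbf{(RO) Resisting oracle}\\[-1.5ex]
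\rule{\textwidth}{.2pt}
\begin{tabbing}
\hspace{5mm}\=\hspace{6mm}\=\hspace{6mm}\=\kill
\textbf{Input:} a method of the form \eqref{e2} and the numbers $N$, $D$, $M$.\\
\textbf{Begin}\\
\>$k\leftarrow0$, $x_0\leftarrow0$, $t_0\leftarrow0$; every sample is live, with $\ell=0$ and $W=Q_{\kappa_0,0}$.\\
\>\textbf{While} ($k<N$)\\
\>\>Reveal $g_k=\nabla F^k(x_k)$ and the function $\alpha\mapsto S(F^k(x_k-\alpha g_k))$; receive $\alpha_k$.\\
\>\>If $t_k+\alpha_k>D$, stop.\\
\>\>$x_{k+1}\leftarrow x_k-\alpha_kg_k$, \ $t_{k+1}\leftarrow t_k+\alpha_k$.\\
\>\>Apply to each live sample of each amplifier $(\lambda,i)$ the first rule that fits:\\
\>\>\>(a) if $k<i$, advance;\\
\>\>\>(b) if $k=i$, branch when $\lambda\alpha_k\ge\epsilon$ and freeze otherwise;\\
\>\>\>(c) if $\sum_{j=i+1}^k\min\{\lambda\alpha_j,1/\epsilon\}>\Lambda$, freeze;\\
\>\>\>(d) if $\lambda\alpha_k<1/\epsilon$ and the label exceeds $\alpha_k$, advance;\\
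\>\>\>(e) branch when $\lambda\alpha_k\ge\epsilon$ and freeze otherwise.\\
\>\>Call the resulting function $F^{k+1}$; \ $k\leftarrow k+1$.\\
\>\textbf{End While}\\
\textbf{End}
\end{tabbing}
\vspace{-2ex}\noindent\rule{\textwidth}{.2pt}
\medskip

We denote the final value of $k$ by $m$, and write $F=F^m$ and $T=T^m$. Thus $t_m\le D$, and either $m=N$ or $t_m+\alpha_m>D$.

\section{Complexity properties}\label{sec3}
We assume throughout that (H1) holds, and we treat (H2) and (H3) as alternatives.
\begin{description}
\item[(H1)] The method has the form \eqref{e2}. The step $\alpha_k$ is a deterministic function of $n,N,L,R$, the gradients $g_0,\ldots,g_k$, and the functions $\alpha\mapsto f(x_j-\alpha g_j)$ on $[0,\infty)$ for $j\le k$.
\item[(H2)] For every $f\in\mathcal F_n(L,R)$, we have $\sum_{k<N}(f_{k+1}-f_k)_+\le\nu f_0$.
\item[(H3)] For every $f\in\mathcal F_n(L,R)$ and $k\le N$, we have $f_k\le f_0$.
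\end{description}
Under (H1), values and directional derivatives at trial points are free, but full gradients are available only at the iterates. The letters $c$ and $C$ denote positive absolute constants.

The first lemma shows that $b'\ge b\ge0$ in every move, so that (RO) is well defined.

\begin{lemma}\label{lem1}
At $x_k$, $k\le m$, a live sample of generation $0$ has $z_0=v_0t_k$ and $-\partial_0h=v_0$. A live sample of generation $\ell\ge1$ has
\begin{equation}\label{e10}
z_{\ell-1}-z_\ell-o_\ell\ge v_\ell/\kappa_{\ell-1},\qquad (1-\epsilon)v_\ell\le-\partial_\ell h\le v_\ell .
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $k$. For a live sample, $W'$ vanishes at the current point. Since $\sigma'=-v_0$ on $[0,v_0D]$, the claim for generation $0$ follows.

Let $\ell\ge1$. Let $\tau$ be the label drawn at the last branch and $\bar b$ the value of $z_{\ell-1}$ just after that branch, so that $\bar b-o_\ell=v_\ell w(\tau)$. Let $\theta$ be the sum of the later steps. By rules (c) and (d), $\theta\le\min\{\tau,\Lambda/\lambda\}$, and so $\mu\theta\le\epsilon$ by \eqref{e7}. By induction, $0\le z_\ell\le v_\ell\theta$. We claim that
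\begin{equation}\label{e11}
z_{\ell-1}\ge\bar b-(1+\epsilon)v_\ell\theta .
\end{equation}

If $\ell=1$, a step $\alpha\le\theta$ sends $z_0$ to at least $z_0-\alpha\sigma'(z_0)-\alpha v_1$. The map $s\mapsto s-\alpha\sigma'(s)$ is nondecreasing, and it is at least $s$ for $s\le v_0D$. As $\bar b\le v_0D$, \eqref{e11} follows step by step.

If $\ell\ge2$, let $\bar\alpha\ge\epsilon/\lambda$ be the step at which the branch took place. There $w\le3\Lambda/\lambda$, so the induction hypothesis gives
\[
\bar b\le v_{\ell-1}\Big(\frac\Lambda\lambda+\bar\alpha\Big)\le\frac{2\Lambda\bar\alpha v_{\ell-1}}{\epsilon},\qquad
v_\ell\ge\frac{\lambda\bar\alpha v_{\ell-1}}{4\Lambda}.
\]
Hence $\mu\bar b\le\epsilon v_\ell$ by \eqref{e7}. Since $\psi_{\ell-1}'\ge0$ and $\psi_\ell'\le v_\ell$, a step $\alpha\le\theta$ sends $z_{\ell-1}$ to at least $(1-\alpha\mu)z_{\ell-1}-\alpha v_\ell$. Again \eqref{e11} follows step by step.

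By \eqref{e11}, the argument of $\psi_\ell$ is at least $v_\ell(w(\tau)-(2+\epsilon)\theta)\ge v_\ell/\kappa_{\ell-1}$. Therefore $-\partial_\ell h=v_\ell-\mu z_\ell$, and $0\le\mu z_\ell\le\epsilon v_\ell$.
\end{proof}

Next we show that all answers of (RO) come from a single admissible function.

\begin{lemma}\label{lem2}
The function $T$ is convex and satisfies
\begin{equation}\label{e12}
T(0)=0,\qquad T(z)\ge\tfrac\mu4\|z\|^2-1 .
\end{equation}
For $k\le m$, the functions $F$ and $F^k$ have the same gradient at $x_k$ and agree on the ray $\{x_k-\alpha g_k:\alpha\ge0\}$. If $n>N$, then the restriction of $S\circ F$ to a suitable $n$-dimensional subspace is a function $f\in\mathcal F_n(5,3D)$ on which the method takes the steps received by (RO). Moreover, $f_0=D$ and
\begin{equation}\label{e13}
f_k=F(x_k)-\tfrac12\ge D/5\qquad(k\le m).
\end{equation}
\end{lemma}
\begin{proof}
The derivative of $W-U_0$ is $\kappa_\ell((s-b)_+-(s-b')_+)$ for an advance and $(\kappa_\ell(s-b)-v_{\ell+1})_+$ for a branch. Both are nondecreasing, $\kappa_\ell$-Lipschitz, and zero for $s\le b$. So every term of \eqref{e8} is convex and vanishes at $z=0$, and every term except $\sigma$ is nonnegative.

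All $\kappa_l$ are at most $1/8$. Hence the curvature of the sum of the $\psi_l$ is at most $1/2$, that of $W$ is at most $1/8+1/4$, and that of the other terms is at most $\mu\le1/8$. It follows that each $F^k$ is convex with a $1$-Lipschitz gradient, which is computed sample by sample. Also,
\[
\sigma(s)\ge\tfrac{3\mu}8s^2-\tfrac{3\mu}2(v_0D)^2-v_0|s|\ge\tfrac\mu4s^2-D^{-4}.
\]
There are at most $D^2$ amplifiers, so \eqref{e12} holds.

Let $V_k$ be the subspace of points $(y,z)$ such that, in each amplifier, $z$ depends only on the random variables used before iteration $k$, and $z_l(\omega)=0$ whenever $l$ exceeds the generation of $\omega$ at that time. Then $V_k\subset V_{k+1}$, and $x_k,g_k\in V_k$ by induction. When $z_{\ell+1}=0$, the mean of \eqref{e9} over the coin toss is exactly $W$. Therefore $F^{k+1}=F^k$ on $V_k$, and so $F=F^k$ on $V_k$, which contains the $k$th ray.

By Lemma \ref{lem1}, a sample that makes a move at iteration $k$ has $z_\ell\le b$ and $z_{\ell+1}=0$ at all of $x_0,\ldots,x_k$. At these points $W$ and both of its replacements have zero gradient. So no gradient that has been revealed is ever changed.

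For $\xi\ge t_k$, induction gives $y_k(\xi)=t_k$. Thus $P(y_k)\ge(2D-t_k)^2/(4D)\ge D/4$ and $F(x_k)\ge D/4-1$. Since $S(a)=a-\frac12$ for $a\ge1$, we obtain \eqref{e13} and $\nabla(S\circ F)(x_k)=g_k$. Also, $F(0)=D+\frac12$.

The function $S\circ F$ is convex and nonnegative. It vanishes at $x^*=(y^*,0)$, where $y^*(\xi)=\xi+1$, and $\|x^*\|\le3D$. As $F\ge-1$, we have $\|\nabla F\|^2\le2(F+1)\le4$ wherever $F\le1$. So the curvature of $S\circ F$ along any line is at most $5$, and its gradient is $5$-Lipschitz.

Finally, the gradients are handed to the method as coordinate vectors in the orthonormal system obtained from $g_0,g_1,\ldots$ by the Gram--Schmidt process. At most $N$ gradients are revealed. We complete this system to $n$ vectors whose span contains $x^*$, and restrict $S\circ F$ to that span. By (H1), the method repeats its steps on this function.
\end{proof}

We call a step received by (RO) \emph{long} if $\alpha_k\ge16M$, and \emph{short} otherwise. The next lemma shows that long steps contribute little.

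\begin{lemma}\label{lem3}
Let $L=5$, $R=3D$ and $n>N$. If (H2) holds and $M^2=(1+\nu)D$, then the sum of the long steps is at most $D/9$. If (H3) holds and $M=D^{2/3}$, then there is no long step.
\end{lemma}
\begin{proof}
Let $\alpha=\alpha_k$ be long, and use a superscript $+$ for values after this step. We first show that
\begin{equation}\label{e14}
T(z^+)\ge T(z)-2 .
\end{equation}
If $T(z)\le1$, this follows from \eqref{e12}. Otherwise, put $\gamma=\|\nabla T(z)\|$. Convexity and \eqref{e12} give $\frac\mu4\|z\|^2\le2T(z)\le2\gamma\|z\|$. Thus $\|z\|\le8\gamma/\mu$ and $T(z)\le8\gamma^2/\mu$. As $\alpha\ge16/\mu$, we get $\|z^+\|\ge8\gamma/\mu$ and $T(z^+)\ge16\gamma^2/\mu-1$. This proves \eqref{e14}.

Now put $d=y_k(\xi)-\xi$, so that $d^+=d+\alpha(1-d_+)$. For $t_k\le\xi\le t_k+\min\{\alpha,D\}$, we have $\rho(d^+)-\rho(d)=-\alpha+\frac12(t_k+\alpha-\xi)^2$. The contribution of these quadratic terms to $P(y^+)$ is at least
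\begin{equation}\label{e15}
\frac{\alpha^2\min\{\alpha,D\}}{12D}\ge\frac{21\alpha M^2}{D}.
\end{equation}
If $M=D^{2/3}$, then $\rho\ge0$ gives $P(y^+)\ge21\alpha M^2/D-\alpha\ge320D$. This contradicts (H3).

Assume (H2). Let $\alpha'$ be the previous long step, or $16M$ if there is none. A long step leaves $d$ no larger than its own length, and a short step leaves it no larger than $\max\{d,16M\}$. Hence $d\le\alpha'$ for every $\xi$ before step $k$.

Call the long step $\alpha$ \emph{good} if $\alpha\ge\alpha'/2$. For a good step, we have $\rho(d^+)-\rho(d)\ge-2\alpha$ for every $\xi$. When $d\le1$, this follows from convexity and $|\rho'(d)|\le1$. When $1<d\le2\alpha$, it follows from
\[
\rho(d^+)\ge-d^+=\alpha(d-1)-d\ge\tfrac12(d-1)^2-2\alpha=\rho(d)-2\alpha .
\]
By \eqref{e14} and \eqref{e15}, a good step raises $F$, and hence $f$, by at least $18(1+\nu)\alpha$. Since $f_0=D$, the good steps sum to at most $D/18$. The first long step is good, and a long step that is not good is less than half the previous one. So all long steps sum to at most $D/9$.
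\end{proof}

To control the short steps, put $\beta=(1-\epsilon)^2/(\sqrt2+2\epsilon)^2$ and
\[
\Phi(u)=\begin{cases}
e^{-2u},&0\le u<\epsilon,\\
e^{-2u}+\beta u^2(1-e^{-2u}),&\epsilon\le u<1/\epsilon,\\
\beta u^2,&u\ge1/\epsilon,
\end{cases}
\qquad \Gamma(u)=\log\Phi(u)-\epsilon\min\{u,1\}.
\]

\begin{lemma}\label{lem4}
Suppose that $F(x_k)\le D^2-1$ for all $k\le m$. Then, for every $\lambda\in\mathcal G$,
\begin{equation}\label{e16}
\sum_{k<m}\Gamma(\lambda\alpha_k)\le14\log D+\frac{8N\lambda}{\epsilon}.
\end{equation}
\end{lemma}
\begin{proof}
Write $u_k=\lambda\alpha_k$. Call an interval of indices $[i,j]$ with $j<m$ a \emph{block} if $u_i\ge\epsilon$ and $\sum_{k=i+1}^j\min\{u_k,1/\epsilon\}\le\Lambda$. Given a block, consider the amplifier $(\lambda,i)$. We claim that at $x_k$, for $i<k\le j+1$,
\begin{equation}\label{e17}
\E\big[v_\ell^2;\ \text{live, label}\in d\tau\big]=a_k\,2\lambda e^{-2\lambda\tau}d\tau
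\end{equation}
for some number $a_k$. Indeed, given the past, a branching sample contributes
\[
(1-4\kappa_\ell)\,\frac{(b'-b)^2}{Z}\,2\lambda e^{-2\lambda\tau}d\tau .
\]
The advancing samples also contribute a multiple of the exponential law, because that law is memoryless.

At step $i$, at least half of the samples survive to generation $1$, since $(1-4\kappa_0)^N\ge\frac12$. For them, $b'-b=\alpha_iv_0\ge8v_0$ and $w\le11D$. Hence $a_{i+1}\ge D^{-9}$.

At a later step $k\le j$, Lemma \ref{lem1} gives $b'-b\ge(1-\epsilon)\alpha_kv_\ell$, and Minkowski's inequality gives $Z\le(\sqrt2+2\epsilon)^2/\lambda^2$. If $u_k<1/\epsilon$, the fraction $e^{-2u_k}$ of the measure \eqref{e17} advances, and the rest branches provided $u_k\ge\epsilon$. If $u_k\ge1/\epsilon$, all of it branches. Therefore
\[
a_{k+1}\ge(1-4\lambda/\epsilon)\,\Phi(u_k)\,a_k\ge e^{-8\lambda/\epsilon}\,\Phi(u_k)\,a_k .
\]
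By \eqref{e10}, a live sample has $\psi_\ell\ge v_\ell^2/(2\kappa_{\ell-1})\ge v_\ell^2$. So $a_{j+1}\le F(x_{j+1})+1\le D^2$. Since $\Phi(u_i)\le1+u_i^2\le D^3$, we conclude that
\begin{equation}\label{e18}
\sum_{k=i}^j\Big(\log\Phi(u_k)-\frac{8\lambda}\epsilon\Big)\le14\log D .
\end{equation}

Now scan the indices from left to right. Skip indices with $u_k<\epsilon$, for which $\log\Phi(u_k)\le0$. At the first other index start a maximal block, and resume scanning after its end. Each block except possibly the last satisfies $\sum_{k=i+1}^{j+1}\min\{u_k,1/\epsilon\}>\Lambda$, and these ranges of summation are disjoint. So there are at most $1+\Lambda^{-1}\sum_{k<m}\min\{u_k,1/\epsilon\}$ blocks. Summing \eqref{e18} and using $\epsilon^2\min\{u,1/\epsilon\}\le\epsilon\min\{u,1\}$ proves \eqref{e16}.
\end{proof}

We shall add the inequalities \eqref{e16} with weights $\lambda^{-3/5}$. The following lemma explains this exponent.

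\begin{lemma}\label{lem5}
Let $H(u)=u^{-3/5}\Gamma(u)$. There are $\epsilon\in(0,1/4]$ and $q\in(1,2]$ such that $\sum_{j\in\mathbb Z}H(q^ju)\ge1$ for all $u>0$.
\end{lemma}
\begin{proof}
As $\epsilon\to0$, $\Gamma$ tends to $G(u)=\log(e^{-2u}+\frac12u^2(1-e^{-2u}))$. We first prove that
\[
I:=\int_0^\infty G(u)u^{-8/5}du>0 .
\]
For $u\le\sqrt2$, write $G=-2u+J(u)$ with $J(u)=\log(1+\frac12u^2(e^{2u}-1))$. For $u\ge\sqrt2$, write $G=\log(u^2/2)+\log(1-\chi)$ with $\chi=e^{-2u}(1-2/u^2)\in[0,0.06]$. The terms $-2u$ and $\log(u^2/2)$ contribute
\[
-5\cdot2^{1/5}+\tfrac{50}9\,2^{-3/10}>-1.232 .
\]
Since $(1-2/u^2)u^{-8/5}\le0.17$, the term $\log(1-\chi)$ contributes at least $-0.17e^{-2\sqrt2}/1.88>-0.006$.

The function $J$ is increasing. It is convex in $\log u$, being the logarithm of a power series with nonnegative coefficients. Under the measure $u^{-8/5}du$, the interval $[a,\sqrt2a]$ has mass $\frac53(1-2^{-3/10})a^{-3/5}\ge0.3129\,a^{-3/5}$, and the mean of $\log(u/a)$ on it is
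\[
\frac53-\frac{\log\sqrt2}{2^{3/10}-1}>\log1.18 .
\]
By Jensen's inequality, the integral of $J$ over this interval is at least $0.3129\,a^{-3/5}J(1.18a)$. For $a=2^{-j/2}$ we have the following values, rounded down:
\[
\begin{array}{c|ccccccc}
j&0&1&2&3&4&5&6\\\hline
a^{-3/5}J(1.18a)&2.037&1.127&0.501&0.200&0.078&0.031&0.012
\end{array}
\]
Their sum is $3.986$. As $J\ge0$, we get $I>1.247-1.232-0.006>0$.

Uniformly in $\epsilon$, we have $|\Gamma(u)|\le Cu$ for $u\le1$ and $|\Gamma(u)|\le C(1+\log u)$ for $u\ge1$. By dominated convergence, we can fix $\epsilon$ so that $I_\epsilon:=\int_{\R}H(e^s)\,ds>0$. The function $s\mapsto H(e^s)$ has two jumps and is otherwise piecewise smooth with an integrable derivative, so its total variation $V$ is finite. Hence $\sum_jH(q^ju)\ge I_\epsilon/\log q-V$ for every $u>0$. It remains to take $q$ close to $1$.
\end{proof}

\begin{lemma}\label{lem6}
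Under the hypothesis of Lemma \ref{lem4}, the sum of the short steps is at most
\begin{equation}\label{e19}
C\big(NM^{2/5}\log^{6/5}D+M\log D\big).
\end{equation}
\end{lemma}
\begin{proof}
We have $\Gamma(u)\ge-3u$ for all $u$. On $[\epsilon,1/\epsilon)$ we have $\Phi-1=(1-e^{-2u})(\beta u^2-1)$, and on $[1/\epsilon,\infty)$ we have $\Phi\ge2$. So there is a constant $u_*$ such that $\Gamma\le0$ on $(0,u_*)$ and $\Gamma\ge0$ on $[u_*,\infty)$.

Let $\lambda_*=\min\mathcal G$, so that $1/M\le\lambda_*\le C(\log D)^2/M$. We claim that, for every $\alpha\ge0$,
\begin{equation}\label{e20}
\sum_{\lambda\in\mathcal G}\lambda^{-3/5}\Gamma(\lambda\alpha)\ge c\min\{\alpha,1/\lambda_*\}^{3/5}-C .
\end{equation}
Choose a constant $A$ such that $\sum_{j\ge1}|H(q^ju)|\le\frac12$ for $u\ge\epsilon A/8$. There are three cases.
\begin{itemize}
\item If $\alpha<A$, the left side is at least $-3A\sum_{\lambda\in\mathcal G}\lambda^{2/5}\ge-C$.
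\item If $\alpha\ge A$ and $\lambda_*\alpha<u_*$, write the left side as $\alpha^{3/5}\sum_{\lambda\in\mathcal G}H(\lambda\alpha)$ and compare it with the full sum in Lemma \ref{lem5}. The terms missing at the lower end are nonpositive, and those missing at the upper end sum to at most $\frac12$. So the left side is at least $\frac12\alpha^{3/5}$.
\item If $\lambda_*\alpha\ge u_*$, all terms are nonnegative. Since $\Gamma(u)\to\infty$ as $u\to\infty$ and $D$ is large, some $\lambda\in\mathcal G$ with $\lambda\le C\lambda_*$ has $\Gamma(\lambda\alpha)\ge1$. So the left side is at least $c\lambda_*^{-3/5}$.
\end{itemize}
This proves \eqref{e20}. Multiplying \eqref{e16} by $\lambda^{-3/5}$ and summing over $\mathcal G$ now gives
\[
\sum_{k<m}\min\{\lambda_*\alpha_k,1\}^{3/5}\le C\big(N\lambda_*^{3/5}+\log D\big).
\]
A short step satisfies $\alpha_k\le16M\min\{\lambda_*\alpha_k,1\}^{3/5}$. The step $\alpha_m$, if it exists and is short, adds at most $16M$. This yields \eqref{e19}.
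\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm}
There is an absolute constant $N_0$ with the following property. Let $n>N\ge N_0$ and $L,R>0$, and let a method satisfy (H1).
\begin{enumerate}
\item[(i)] If (H2) holds with $0\le\nu\le N$, then for some $f\in\mathcal F_n(L,R)$,
\[
\min_{k\le N}f_k\ge\frac{LR^2}{225\,(1+\nu)^{1/4}N^{5/4}\log^2N}.
\]
\item[(ii)] If (H3) holds, then for some $f\in\mathcal F_n(L,R)$,
\[
\min_{k\le N}f_k\ge\frac{LR^2}{225\,N^{15/11}\log^2N}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
In case (i), take $D=(1+\nu)^{1/4}N^{5/4}\log^2N$ and $M=\sqrt{(1+\nu)D}$. In case (ii), take $D=N^{15/11}\log^2N$ and $M=D^{2/3}$. Uniformly in $\nu$, we have $\log D=O(\log N)$ and $M\log D=o(D)$. So the requirements of Section \ref{sec2} hold for large $N$. After rescaling $x$ and $f$, we may assume that $L=5$ and $R=3D$.

Run (RO) and take $f$ from Lemma \ref{lem2}. In both cases $f_k\le(1+N)D$, so the hypothesis of Lemma \ref{lem4} holds. The quantity $NM^{2/5}$ equals $D/\log^{8/5}N$ in case (i) and $D/\log^{22/15}N$ in case (ii). Both exponents exceed $6/5$, so the short steps sum to $o(D)$ by Lemma \ref{lem6}. The long steps sum to at most $D/9$ by Lemma \ref{lem3}.

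For large $N$, the sum of all steps received by (RO) is therefore less than $D$, and so $m=N$. Now \eqref{e13} gives $f_k\ge D/5=LR^2/(225D)$ for all $k\le N$.
\end{proof}

\section{Results for the known acceptance rules}\label{sec4}
Assumption (H1) covers exact line search and the Armijo, Goldstein and Wolfe searches along the gradient. The trial steps may be computed from past data in any deterministic way, for example by the Barzilai--Borwein or Polyak formula. It also covers trust region methods whose scalar matrices $B_k$ and radii are computed deterministically from the same data, including the radius rules of \cite{ka}.

Every reference value in Section \ref{sec1} enforces $f_{k+1}\le C_k\le f_0$, so (H3) holds. A monotone method satisfies (H2) with $\nu=0$. Two of the nonmonotone rules also have bounded total ascent.

\begin{lemma}\label{lem7}
Suppose that $f_{k+1}\le C_k$ and $0\le\eta_k\le\eta<1$ for all $k$. Then (H2) holds with $\nu=\eta/(1-\eta)$ for the rule \eqref{e4}, and with $\nu=\bar N(1-\eta)^{-\bar N}$ for the rule \eqref{e5}.
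\end{lemma}
\begin{proof}
For both rules $C_k\ge f_k\ge0$, so $(f_{k+1}-f_k)_+\le C_k-f_k$. For \eqref{e4}, we have $C_0=f_0$ and
\[
C_{k+1}-f_{k+1}=\eta_k(C_k-f_{k+1})\le\frac{\eta}{1-\eta}(C_k-C_{k+1}),
\]
and the right side telescopes.

For \eqref{e5}, extend the sequence by $f_k=f_N$ for $k>N$. The sequence $f^{\max}_k$ is nonincreasing, so $f_{j+1}\le\eta f_k^{\max}+(1-\eta)f_j$ for all $j\ge k$. Hence $f_k^{\max}-f_{k+j}\ge(1-\eta)^j(f_k^{\max}-f_k)$ for $j\ge0$, which gives
\[
C_k-f_k\le f_k^{\max}-f_k\le(1-\eta)^{-\bar N}\big(f_k^{\max}-f_{k+\bar N}^{\max}\big).
\]
The differences on the right sum to at most $\bar Nf_0$.
\end{proof}

Table \ref{tab} collects the consequences. The first two lower bounds exceed the upper bound in the last row by a factor greater than $N^{0.02}$ for large $N$.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\hline
Acceptance rule & Worst-case error divided by $LR^2$\\
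\hline
Monotone & $\Omega(N^{-5/4}/\log^2N)$\\
\eqref{e4} or \eqref{e5}, with $\eta<1$ and $\bar N$ fixed & $\Omega(N^{-5/4}/\log^2N)$\\
\eqref{e3} with any memory, or the rule of \cite{ka} & $\Omega(N^{-15/11}/\log^2N)$\\
No test, silver steps \cite{ap} & $O(N^{-1.2715})$\\
\hline
\end{tabular}
\caption{Error of the best of the first $N$ iterates under (H1), for $n>N$.}\label{tab}
\end{table}

Theorem \ref{thm} also measures how much ascent a fast method needs.

\begin{corollary}
Fix $C_0>0$ and $5/4<p\le3/2$, and let $n>N$ with $N$ sufficiently large. Suppose that a method satisfies (H1) and guarantees $\min_{k\le N}f_k\le C_0LR^2N^{-p}$ on $\mathcal F_n(L,R)$. Then, for some function in this class,
\[
\sum_{k<N}(f_{k+1}-f_k)_+>\frac{N^{4p-5}}{4(225C_0)^4\log^8N}\,f_0 .
\]
For the silver exponent, $4p-5>0.086$.
\end{corollary}
\begin{proof}
Let $\nu$ be the coefficient of $f_0$ on the right. For large $N$ we have $1\le\nu\le N$, and so $1+\nu\le2\nu$. If (H2) held with this $\nu$, Theorem \ref{thm} would give an error of at least $2^{1/4}C_0LR^2N^{-p}$, a contradiction.
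\end{proof}

\section{Conclusion}\label{sec5}
On smooth convex problems of large dimension, deterministic steepest descent cannot attain the silver rate without going uphill, even if it knows the objective on every search ray. Its total ascent must exceed the initial gap by a power of the number of iterations. The usual averaged nonmonotone tests, with weights bounded away from one, do not permit this.

The result is asymptotic, with a very large $N_0$, and we do not claim that the exponents $5/4$ and $15/11$ are sharp. The proof does not cover randomized step sizes, full gradients at rejected points, or nonscalar matrices $B_k$. It also leaves open whether the maximum rule \eqref{e3} with bounded memory is compatible with the silver rate.

\end{document}
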